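# The Cost of Few Labeling Rounds in Generative Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dillon, Balasubramanian and Lebanon compared labeling policies for structured prediction by their asymptotic variance and labeling cost. The policies they analyze choose all positions before any label is seen. We determine how far this tradeoff can be improved by requesting labels in $r$ rounds. For a Markov random field on any graph, $r$ rounds match the accuracy of every fully sequential policy at $\sigma_r+1$ times its cost, where $\sigma_r$ is a separator parameter of the graph. On every graph we construct a model for which this is optimal up to a factor $O(r^3\log(e\sigma_r))$. For fixed $r$, the worst-case overhead is $\Theta(m^{1/r})$ on sequences of length $m$ and $\Theta(m^{1/(2-2^{1-r})})$ on square images with $m$ pixels. On sequences, $\Theta(\log m)$ rounds are necessary and sufficient for constant overhead.

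## 1 Introduction

In semi-supervised structured prediction each example has many labels, and one pays only for those that are revealed. Dillon, Balasubramanian and Lebanon [1] derived the asymptotic variance of the maximum likelihood estimator when the revealed positions are drawn at random from a list of fixed sets. They used it to trade accuracy against cost, and proposed a two-stage algorithm whose first stage estimates the terms of the tradeoff.

Their estimator remains valid when positions are chosen in light of labels already received. This can save many labels, but the annotator must then wait for a new request after every answer. Annotation is usually ordered in a few large batches. We study the range between these extremes through five questions.

*Q1: Upper bound.* How many extra labels allow $r$ rounds to match the accuracy of an arbitrary sequential policy?

*Q2: Lower bound.* On a given graph, is there a model for which those extra labels are needed?

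*Q3: Tradeoff (sequences).* What is the answer for chain models, and how many rounds make the overhead constant?

*Q4: Tradeoff (lattices).* What changes for images and volumes?

*Q5: Practical algorithms.* Do the answers change when the parameter is unknown and the examples are labeled together?

Let $G_r(\Gamma)$ be the worst-case factor by which the cost must grow when a sequential policy on the graph $\Gamma$ is replaced by an equally accurate $r$-round policy. Let $\sigma_r(\Gamma)$ be the least $R$ such that $\Gamma$ can be erased in $r$ steps, each deleting at most $R$ vertices from every remaining component. Our main result is that, for every connected graph and every $r$,

$$\frac{\sigma_r(\Gamma)}{32\,r^3\ln(e\,\sigma_r(\Gamma))}\;\le\;G_r(\Gamma)\;\le\;\sigma_r(\Gamma)+1. \tag{1}$$

The upper bound holds for the entire covariance matrix. The lower bound needs only one parameter, and its competing policy uses $r+1$ labels in $r+1$ rounds.

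On paths and lattices we remove the logarithm. For sequences, the policies of [1] can therefore be too expensive by a factor of order $m$. A second round lowers the worst case to order $\sqrt m$, and no two-stage method does better.

We do not determine the exact dependence on $r$ in (1), or whether the logarithm is needed on some graphs. The label alphabets in the general lower bound grow with the graph. For sequences we also give a bound with four labels that loses only a logarithmic factor.

## 2 Related Work

Ning et al. [2] and Zhang et al. [3] give evidence that partial annotation, passive or active, can reduce cost. Krause and Guestrin [4] compute optimal sequential observation plans on chains, using the fact that an observation splits a chain into independent pieces. Our upper bound rests on the same fact. Javeed and Hooker [5] choose observation times for diffusions sequentially to maximize Fisher information. These works find good policies, whereas we bound the loss from restricting their rounds.

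Tradeoffs with exponent $1/r$ are known for stochastic submodular cover [6, 7], and few-round policies are known under adaptive submodularity [8]. Those results do not apply here, because Fisher information is not submodular. For example, two labels may be informative about their coupling although neither is informative alone.

The closest quantitative result is due to Brânzei and Li [9]. They obtained the exponent of our Section 7 for local search on lattices in a fixed number of rounds, and our lattice trail follows their random paths with shrinking steps. Their theorem concerns one search problem, which needs polynomially many queries even without a limit on rounds when the dimension is at least two. Ours compares all policies on all models, and extends to every graph.

We borrow three other ideas. Pointer chasing is a standard way to separate $r$ rounds from $r+1$ [10]. Replacing a policy by a memoryless one with the same state-action probabilities goes back to Derman and Strauch [11]. Proposition 5 is a version of region growing [12, 13]. To our knowledge, neither (1) nor its special case for chains was known.

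## 3 Labeling in Rounds

Let $\Gamma$ be a connected graph on a set $V$ of $m$ vertices. For $U\subseteq V$, let $\partial U$ be the set of vertices outside $U$ with a neighbor in $U$.

A *model on $\Gamma$* is a family $p_\theta(x,y)>0$, smooth in a parameter $\theta$ that ranges over a compact set. The input $x$ and the labels $y=(y_v)_{v\in V}$ take finitely many values. We require the Markov property

$$p_\theta(y_U\mid x,y_{V\setminus U})=p_\theta(y_U\mid x,y_{\partial U})\qquad\text{for all }U\text{ and }\theta. \tag{2}$$

Positive HMMs and Boltzmann chains are models on a path. CRFs are the case in which $p_\theta(x)$ is free of $\theta$.

**Definition 1.** An *$r$-round policy* sees $X$ and requests $r$ disjoint, possibly empty, batches of labels. Each batch is a function of $X$, the labels received earlier, and an independent random seed. A *sequential policy* may use any number of rounds. If $S$ is the final labeled set of a policy $\wp$, its cost is $\operatorname{cost}(\wp)=\mathbb E_{\theta_0}|S|$.

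The record $(x,S,y_S)$ has probability $w(x,S,y_S)\,p_\theta(x,y_S)$, where $w$ depends only on the policy. The estimator of [1],

$$\hat\theta_n=\arg\max_\theta\sum_{i=1}^n\log p_\theta\big(X^{(i)},Y^{(i)}_{S^{(i)}}\big),$$

is therefore the maximum likelihood estimator based on $n$ records. The Fisher information of one record is

$$\Sigma(\wp)=\mathbb E_{\theta_0}[s_Ss_S^\top],\qquad s_S=\nabla\log p_{\theta_0}(X,Y_S). \tag{3}$$

If $\theta_0$ is interior and identified by the records, and $\Sigma(\wp)$ is nonsingular, classical likelihood theory gives $\sqrt n(\hat\theta_n-\theta_0)\to N(0,\Sigma(\wp)^{-1})$ in distribution.

We use two elementary facts. First, every $r$-round policy is a mixture of finitely many deterministic ones, and cost and $\Sigma$ are linear in the mixture. Second, $s_S$ is the conditional expectation of $s_V$ given the history of the policy, including its seed. Hence $\Sigma(\wp')\succeq\Sigma(\wp)$ whenever the history of $\wp'$ determines that of $\wp$.

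**Definition 2.** $G_r(\Gamma)$ is the infimum of the numbers $G\ge1$ with the following property. For every model on $\Gamma$, every $\theta_0$ and every sequential policy $\wp$, some $r$-round policy $\wp'$ satisfies

$$\Sigma(\wp')\succeq\Sigma(\wp),\qquad \operatorname{cost}(\wp')\le G\operatorname{cost}(\wp).$$

Our results can also be read at equal cost. Running $\wp'$ with probability $1/G$, and otherwise labeling nothing, restores the original budget and multiplies the variance by at most $G$. Our lower bounds limit the information per label, so they hold under this reading too.

**Definition 3.** A nonempty connected set $U$ is *$(j,R)$-removable*, for $j\ge1$, if there is $Z\subseteq U$ with $|Z|\le R$ such that every component of $U\setminus Z$ is $(j-1,R)$-removable. No nonempty set is $(0,R)$-removable. We write $\sigma_r(\Gamma)$ for the least integer $R$ such that $V$ is $(r,R)$-removable.

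A nonempty connected subset of a $(j,R)$-removable set is $(j,R)$-removable: intersect it with $Z$ and use induction. We have $\sigma_1=m$, and $\sigma_2$ is the fracture number [14]. Writing $\operatorname{td}$ for treedepth [15], we have $\operatorname{td}(\Gamma)\le r\sigma_r$, and $\sigma_r=1$ exactly when $\operatorname{td}(\Gamma)\le r$.

## 4 A1: Upper Bound

A sequential policy may use labels from one part of the graph to decide what to do in another. Once the two parts are separated by known labels, this dependence can be replaced by independent randomization, and the parts can be handled simultaneously.

A *cell* is a component of the currently unlabeled vertices. A *move* labels a nonempty subset $A$ of one cell, chosen on the basis of the history so far. The initial cell $V$ has generation 1. A move in a cell $U$ of generation $j$ creates the components of $U\setminus A$, which have generation $j+1$.

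**Proposition 1.** *Suppose a sequential policy proceeds by moves and never moves in a cell of generation greater than $r$. For each $\theta_0$, there is an $r$-round policy with the same cost and the same $\Sigma$.*

*Proof.* Define the state of a cell $U$ of generation $j$ to be $z=(X,j,U,Y_{\partial U})$. Let $\nu(z)$ be the probability that a cell with state $z$ appears. Let $\mu(z,A)$ be the probability that it appears and receives the move $A$. Each state appears at most once and receives at most one move, so

$$\sum_A\mu(z,A)\le\nu(z). \tag{4}$$

By (2), given the history before this move, $Y_A$ has law $p_\theta(\,\cdot\mid X,Y_{\partial U})$ for every $\theta$. The move therefore adds $\nabla\log p_{\theta_0}(Y_A\mid X,Y_{\partial U})$ to the score. This increment has conditional mean zero and a conditional covariance $J(z,A)$ that does not depend on the policy. Martingale increments are orthogonal, so

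$$\operatorname{cost}=\sum_{z,A}\mu(z,A)|A|,\qquad \Sigma=\mathbb E[s_\emptyset s_\emptyset^\top]+\sum_{z,A}\mu(z,A)J(z,A). \tag{5}$$

Every cell created by the move has its boundary in $\partial U\cup A$. Thus the conditional probability $K(z,A,z')$ that the move creates a cell with state $z'$ is also independent of the policy and of the earlier history. We have $\nu(z)=p_{\theta_0}(x)$ in generation 1, and in later generations

$$\nu(z')=\sum_{z,A}\mu(z,A)K(z,A,z'). \tag{6}$$

Now define a new policy. In round $j$, each cell of generation $j$ independently chooses the move $A$ with probability $\mu(z,A)/\nu(z)$, where $z$ is its state. With the remaining probability, or if $\nu(z)=0$, the cell is abandoned. This is well defined by (4). All chosen labels are requested in one batch.

If we regard the moves of a batch as made one after another, (5) and (6) hold for the new policy as well. Induction on the generation, using (6), shows that it has the same $\nu$ and $\mu$. By (5) it has the same cost and information. ∎

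**Proposition 2.** *$G_r(\Gamma)\le\sigma_r(\Gamma)+1$.*

*Proof.* Put $R=\sigma_r(\Gamma)$, and let $\wp$ request its labels one at a time. We simulate it while keeping every cell of generation $j$ $(r-j+1,R)$-removable.

If $\wp$ requests a label that we already hold, we pass it on. If it requests a vertex $u$ in a cell $U$ of generation $j$, we take the set $Z\subseteq U$ from Definition 3 and make the move $Z\cup\{u\}$. The new cells are connected subsets of components of $U\setminus Z$, so they are $(r-j,R)$-removable. In particular, no cell of generation $r+1$ appears.

The simulation spends at most $R+1$ labels per request, and its history determines that of $\wp$. Its information is therefore at least $\Sigma(\wp)$. Apply Proposition 1. ∎

The resulting policy need not request the labels that $\wp$ would have requested on the same example. It only has to reproduce the probability of each move of the simulation.

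### 4.1 Ignorable Policies

The estimator of [1] is a maximum likelihood estimator whenever the set $S$ is reported with a probability $w(x,S,y_S)$ that satisfies $\sum_S w(x,S,y_S)=1$ for all $x,y$. Such a policy is called *ignorable* [16]. Some ignorable policies cannot be carried out sequentially [17], but almost the same bound applies to them.

**Proposition 3.** *For every ignorable policy $\wp$ and every $\theta_0$, some $r$-round policy has information at least $\Sigma(\wp)$ and cost at most $r\sigma_r(\Gamma)\operatorname{cost}(\wp)$.*

*Proof.* Apply Definition 3 recursively to obtain a fixed tree of cells $U$ with at most $r$ levels. Its deleted sets $Z_U$ may be taken nonempty, and they partition $V$. Let $E_U$ be the event $S\cap U\neq\emptyset$. Then

$$\Pr(E_U^c\mid x,y)=\sum_{S\cap U=\emptyset}w(x,S,y_S)$$

does not involve $y_U$. By (2), $E_U$ is independent of $Y_U$ given $(X,Y_{\partial U})$.

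Set $\mu(z,Z_U)=\Pr(E_U,\ X=x,\ Y_{\partial U}=y_{\partial U})$. For a child $U'$ of $U$, equation (6) then gives $\nu(z')=\Pr(E_U,\ X=x,\ Y_{\partial U'}=y_{\partial U'})$. Since $E_{U'}\subseteq E_U$, condition (4) holds, and the construction in Proposition 1 realizes $\mu$ in $r$ rounds. Each vertex lies in at most $r$ cells, so the cost is at most $r\sigma_r\,\mathbb E|S|$.

Let $\Delta_U=\nabla\log p_{\theta_0}(Y_{Z_U}\mid X,Y_{\partial U})$. It has mean zero given $(X,Y_{V\setminus U})$, and $s_V=s_\emptyset+\sum_U\Delta_U$. Put

$$\bar s=s_\emptyset+\sum_U\mathbf 1_{E_U}\Delta_U .$$

Given the record, $Y$ has law $p_{\theta_0}(\,\cdot\mid X,Y_S)$. The terms omitted from $\bar s$ thus have conditional mean zero, and $s_S=\mathbb E[\bar s\mid X,S,Y_S]$. It follows that $\Sigma(\wp)\preceq\mathbb E[\bar s\bar s^\top]$.

It remains to show that the terms of $\bar s$ are orthogonal, since $\mathbb E[\bar s\bar s^\top]$ is then the matrix in (5). For $s_\emptyset$ and the term of $U$, average over $Y_U$. For nested cells $U'\subsetneq U$, use $E_U\cap E_{U'}=E_{U'}$ and average over $Y_{U'}$. Any other two cells are disjoint and nonadjacent. By inclusion and exclusion, $\Pr(E_U\cap E_{U'}\mid x,y)$ is then a signed sum of functions, each free of $y_U$ or free of $y_{U'}$. Averaging over that block gives zero. ∎

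## 5 A2: Lower Bound

We hide one informative label at the end of a sequence of pointers. The Markov property does not let distant vertices share information unless it passes through the vertices between them. Each pointer will therefore be written along a path, and we must arrange that these paths are hard to intercept.

**Definition 4.** A *trail of length $j$* consists of a start $u_0$ and paths $P_1,\dots,P_j$, where $P_t$ leads from $u_{t-1}$ to $u_t$. A path may have a single vertex. The tails of the trail are the vertex sets

$$T_t=\{u_t\}\cup P_{t+1}\cup\dots\cup P_j,\qquad 0\le t\le j.$$

A random trail is *$\varepsilon$-elusive* if

$$\Pr(v\in T_t\mid u_0,P_1,\dots,P_{t-1})\le\varepsilon\qquad\text{for all }v\in V\text{ and }1\le t\le j.$$

**Proposition 4.** *Suppose $\Gamma$ has an $\varepsilon$-elusive trail of length $r$, and let $\delta>0$. There are a pairwise model on $\Gamma$ with $\theta\in[-\frac12,\frac12]$ and a sequential policy $\wp$ using at most $r+1$ labels such that, for every $\theta_0$ and every $r$-round policy $\wp'$,*

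$$(1-\theta_0^2)\,\Sigma(\wp)\ge1-\delta,\qquad (1-\theta_0^2)\,\Sigma(\wp')\le(4\varepsilon+\delta)\operatorname{cost}(\wp'). \tag{7}$$

*In particular, $G_r(\Gamma)\ge 1/(4(r+1)\varepsilon)$.*

*Proof.* We first allow zero probabilities and remove them in the last step.

*The model.* By conditioning, assume $u_0$ is fixed. Let $X$ be constant. Draw the trail and an independent sign $B$ with mean $\theta$. The label of $v$ has two parts:

- a list of the prefixes $(P_1,\dots,P_i)$ for which $v\in P_i$;
- a mark, equal to $B$ if $v=u_r$ and to $0$ otherwise.

The score of a record is $B/(1+\theta B)$ if $u_r\in S$, and zero otherwise. The event $u_r\in S$ is independent of $B$, because no other label depends on $B$. Every sequential policy therefore satisfies

$$(1-\theta_0^2)\,\Sigma=\Pr(u_r\in S). \tag{8}$$

The label of $u_{t-1}$ reveals $u_t$. Let $\wp$ follow these pointers, so that it always reaches $u_r$ within $r+1$ labels.

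*Policies with $r$ rounds.* Fix a deterministic policy with batches $Q_1,\dots,Q_r$. Let $N$ be the first $t$ with $Q_t\cap T_t\ne\emptyset$, or $\infty$ if there is none. Every tail contains $u_r$, so $u_r\in S$ implies $N\le r$.

Consider a second run in which the answers in round $i$ contain only the prefixes of length at most $i$, and all marks are zero. Its batch $\tilde Q_t$ is measurable with respect to $\mathcal F_t=\sigma(P_1,\dots,P_{t-1})$. These altered answers are correct outside $T_i$, so $Q_t=\tilde Q_t$ on the event $N\ge t$.

Let $f_t=\Pr(N\ge t\mid\mathcal F_t)$. Let $\tau$ be the first $t\le r$ with $f_t<\frac12$, or $\infty$ if there is none. On the event $\{t<\tau\}\in\mathcal F_t$, elusiveness gives

$$\Pr(N=t\mid\mathcal F_t)\le\varepsilon|\tilde Q_t|\le2\varepsilon f_t|\tilde Q_t|\le2\varepsilon\,\mathbb E\big[\,|Q_t|\;\big|\;\mathcal F_t\big].$$

Summing over $t$ yields $\Pr(N<\tau)\le2\varepsilon\operatorname{cost}(\wp')$. On the event $\{\tau=t\}\in\mathcal F_t$ we have $\Pr(N\ge t\mid\mathcal F_t)\le\Pr(N<t\mid\mathcal F_t)$. Hence $\Pr(\tau\le N\le r)\le\Pr(N<\tau)$. Together these give

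$$\Pr(u_r\in S)\le4\varepsilon\operatorname{cost}(\wp').$$

*Factorization.* Allow the list at $v$ to be any set of prefixes that have positive probability and whose last path contains $v$. The empty prefix ends at $u_0$ and counts as always listed there. Use the following potentials.

1. On each edge $vv'$, take the indicator that the two lists agree on all prefixes whose last path contains both $v$ and $v'$.
2. At $v$, take one factor for each prefix $\pi$ of length less than $r$ that ends at $v$. If $\pi$ is unlisted, the factor is the indicator that no one-path extension of $\pi$ is listed. If $\pi$ is listed, the factor is $\Pr(P\mid\pi)$ when exactly one extension $\pi P$ is listed, and zero otherwise.
3. At $v$, take a factor for the mark. If a listed prefix of length $r$ ends at $v$, the marks $\pm1$ have weights $(1\pm\theta)/2$ and the mark $0$ has weight zero. Otherwise take the indicator of the mark $0$.

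By item 1, a prefix is listed on all of its last path or on none of it. By item 2 and induction, a configuration of positive weight lists exactly one prefix of each length, and each extends the previous one. Its total weight is the probability of that trail and sign. The model thus factorizes over the vertices and edges of $\Gamma$.

*Positivity.* Multiply the factors at each vertex into one potential. Add $\eta>0$ to every vertex and edge potential and normalize. The result is positive and satisfies (2). We let $\wp$ stop if it meets inconsistent labels.

Each vertex potential has a logarithmic derivative in $\theta$ of absolute value at most 2, so all scores are bounded by $4m$. As $\eta\to0$, probabilities and their derivatives converge uniformly in $\theta$. Each term $p_\theta(y_S)s_S^2$ therefore converges uniformly to its former value, or to zero if $y_S$ was impossible.

There are finitely many deterministic policies. Each either requests nothing and has $\Sigma=0$, or has cost at least 1. So (7) holds for all of them when $\eta$ is small, and it extends to mixtures by linearity. Letting $\delta\to0$ gives the bound on $G_r$. ∎

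We next construct elusive trails on an arbitrary graph. Given weights $\omega:V\to[0,\infty)$, call a set *$\omega$-tight* if any two of its vertices, equal or distinct, are joined by a path in $\Gamma$ of total vertex weight at most 4.

**Proposition 5.** *Let $\omega(V)\le W$, where $W\ge1$. Every $U\subseteq V$ contains a set $Z$ with $|Z|\le W\ln W$ such that all components of $U\setminus Z$ are $\omega$-tight.*

*Proof.* Start with $H=U$ and pick $v\in H$. Let $D(u)$ be the least weight of a path from $v$ to $u$ inside $H$, counting both ends. For $t\ge0$ define a ball and its shell by

$$C_t=\{u\in H:D(u)\le t\},\qquad O_t=\{u\in H:D(u)-\omega(u)\le t<D(u)\}.$$

Then $v\in C_t\cup O_t$, and $O_t$ contains every neighbor of $C_t$ in $H\setminus C_t$. A vertex $u$ lies in $O_t$ for an interval of $t$ of length at most $\omega(u)$, so

$$F(t):=\int_0^t|O_s|\,ds\le\omega(C_t\cup O_t)\le W.$$

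Some $t\in[0,2]$ satisfies $|O_t|\le F(t)\ln W$. Otherwise all these shells are nonempty, so $F(1)\ge1$. Also $F'>F\ln W$ almost everywhere on $[1,2]$, which gives $F(2)>W$, a contradiction.

Add this $O_t$ to $Z$, delete $C_t\cup O_t$ from $H$, and repeat until $H$ is empty. The deleted sets are disjoint, so $|Z|\le W\ln W$. Every component of $U\setminus Z$ lies in one ball, and any two vertices of a ball are joined by a path of weight at most $2t\le4$. ∎

**Proposition 6.** *Let $\sigma=\sigma_r(\Gamma)$. Then $\Gamma$ has an $\varepsilon$-elusive trail of length $r$ with $\varepsilon=4r^2\ln(e\sigma)/\sigma$. Consequently the lower bound in (1) holds.*

*Proof.* Put $W=\sigma/\ln(e\sigma)$, $M=W/r$ and $R=\sigma-1$. Then $W\ge1$, $W\ln W<\sigma$ and $\varepsilon=4r/M$. We prove the following by induction on $j=0,\dots,r$.

> Suppose $\omega(V)\le(r-j)M$, and $U$ is nonempty, connected, $\omega$-tight and not $(j,R)$-removable. Then some $\varepsilon$-elusive trail of length $j$ starts in $U$ and satisfies $\mathbb E\,\omega(T_0)\le4(j+1)$.

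For $j=0$, take any vertex of $U$.

For $j\ge1$, let $\mathcal K$ be the set of laws of $\varepsilon$-elusive trails of length $j-1$ that start in $U$. Multiplying each condition in Definition 4 by the probability of its conditioning event makes it linear. Hence $\mathcal K$ is compact and convex.

Let $\zeta$ be any probability vector on $V$, and put $\omega'=\omega+M\zeta$. Its total weight is at most $(r-j+1)M\le W$. Proposition 5 gives $Z\subseteq U$ with $|Z|\le R$ such that the components of $U\setminus Z$ are $\omega'$-tight. Since $U$ is not $(j,R)$-removable, one of them is not $(j-1,R)$-removable. The induction hypothesis, applied to this component and $\omega'$, gives a law in $\mathcal K$ with

$$\mathbb E\,\omega(T_0)+M\sum_v\zeta(v)\Pr(v\in T_0)\le4j.$$

The left side is affine in the law and affine in $\zeta$. By the minimax theorem, a single law in $\mathcal K$ satisfies this inequality for all $\zeta$. Under that law,

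$$\mathbb E\,\omega(T_0)\le4j,\qquad \Pr(v\in T_0)\le4j/M\le\varepsilon\quad\text{for every }v. \tag{9}$$

Fix $u^*\in U$ and, for each $u\in U$, a path from $u^*$ to $u$ of $\omega$-weight at most 4. Draw a trail from the law just found, and prepend the fixed path to its start. The new trail has length $j$ and expected weight at most $4j+4$.

Its elusiveness condition for $t=1$ is the second inequality in (9). The conditions for $t\ge2$ are inherited, because conditioning on the prepended path is the same as conditioning on the old start. This completes the induction.

Take $j=r$, $U=V$ and $\omega=0$ to obtain the trail. Proposition 4 and $r+1\le2r$ now give (1). ∎

One consequence is that treedepth governs how many rounds give constant overhead. With $r=\operatorname{td}(\Gamma)$ we have $G_r\le2$. Conversely, if $G_r$ is at most a constant, then (1) forces $\operatorname{td}(\Gamma)\le r\sigma_r=O(r^4\log(2r))$. A family of graphs therefore admits bounded overhead in a bounded number of rounds exactly when it has bounded treedepth.

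## 6 A3: Tradeoff (Sequences)

In this section $\Gamma$ is the path on $m$ vertices, and $h=\lceil\log_2(m+1)\rceil$.

**Proposition 7.** *For every $r$,*

$$\frac{\lfloor m^{1/r}\rfloor}{4(r+1)}\le G_r(\Gamma)\le\big\lceil(m+1)^{1/r}\big\rceil.$$

*Moreover, $G_r(\Gamma)\le1+1/L$ whenever $L$ is a positive integer and $r\ge Lh$.*

*Proof.* Let $b=\lceil(m+1)^{1/r}\rceil$. In an interval with fewer than $b^j$ vertices, delete every $b^{j-1}$-th vertex. This deletes at most $b-1$ vertices and leaves intervals with fewer than $b^{j-1}$. Hence $\sigma_r\le b-1$, and Proposition 2 applies.

For the lower bound, number the vertices from 0 and put $a=\lfloor m^{1/r}\rfloor$. Let $u_0=0$ and $u_t=u_{t-1}+\xi_ta^{r-t}$, where the $\xi_t$ are independent and uniform on $\{0,\dots,a-1\}$. Then $T_t\subseteq[u_t,u_t+a^{r-t})$. Given the past, these intervals are disjoint for different values of $\xi_t$. The trail is thus $1/a$-elusive, and Proposition 4 applies.

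For the last statement, simulate a sequential policy by single-vertex moves. Give a cell rank $i$ if $2^{i-1}\le|U|<2^i$. At most one child of a cell has the same rank, so cells of equal rank form disjoint lines of descent. At the $L$-th move in such a line, also label a middle vertex of the cell. All its children then have lower rank. Generations are at most $Lh$, and each extra label is charged to the $L$ requests in its line. Apply Proposition 1. ∎

The next example shows that large alphabets account for at most a logarithmic factor. It uses the outside, begin and inside tags of text chunking.

**Proposition 8.** *Already for Boltzmann chains with four labels and one parameter,*

$$G_r(\Gamma)\ge\frac{r\,(m^{1/r}-1)}{3h}.$$

*Proof.* Choose a position $u$ uniformly. Label the positions before it $\mathsf O$ and those after it $\mathsf I$. Label $u$ itself $\mathsf B^\pm$ with probabilities $(1\pm\theta)/2$.

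This law factorizes on the path. The allowed adjacent pairs are $\mathsf{OO}$, $\mathsf{OB}^\pm$, $\mathsf B^\pm\mathsf I$ and $\mathsf{II}$. The first label is not $\mathsf I$, the last is not $\mathsf O$, and $\mathsf B^\pm$ has weight $(1\pm\theta)/2$. As in (8), $(1-\theta_0^2)\Sigma$ equals the probability $\gamma$ that $u$ is requested. Bisection achieves $\gamma=1$ with at most $h$ labels.

Consider a deterministic $r$-round policy with $\gamma>0$. We may assume that it stops on finding $u$ and that its first batch has size $q_1\ge1$. For $t\ge2$, let $q_t$ be the expected size of batch $t$ given success. Then $\operatorname{cost}\ge q_1+\gamma\sum_{t\ge2}q_t$.

Given success, $u$ is uniform on $\gamma m$ positions. A batch of size $q$ locates $u$ in one of at most $2q+1$ ways, and these outcomes together determine $u$. The chain rule for entropy and Jensen's inequality give $\gamma m\le\prod_t(2q_t+1)$. By the inequality of arithmetic and geometric means,

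$$r\,m^{1/r}\le\frac{3q_1}{\gamma}+\sum_{t\ge2}(2q_t+1)\le r+\frac{3\operatorname{cost}}{\gamma}.$$

Thus $\operatorname{cost}\ge\gamma\,r(m^{1/r}-1)/3$. The positivity step of Proposition 4 applies unchanged. ∎

For $r\le\log_2m$, the larger of the two lower bounds is $\Omega(m^{1/r}/\sqrt{\log m})$, uniformly in $r$. With $t=(\ln m)/r$, the bound in Proposition 8 has order $(e^t-1)/t$, which is unbounded when $r=o(\log m)$. Constant overhead on sequences therefore takes exactly $\Theta(\log m)$ rounds.

## 7 A4: Tradeoff (Lattices)

Let $\Gamma$ be the nearest-neighbor lattice on $\{0,\dots,\ell-1\}^d$, so that $m=\ell^d$. Put

$$\alpha=\Big(1+\frac1d+\dots+\frac1{d^{\,r-1}}\Big)^{-1}.$$

**Proposition 9.** *For all $d$ and $r$,*

$$\frac{m^\alpha}{4(d+1)(r+1)r^d}\le G_r(\Gamma)\le d\,m^\alpha+1.$$

*Proof.* Let $\rho=m^\alpha$. Define real numbers by $a_r=1$ and $a_{t-1}^d=\rho\,a_t$. Then $\ell=a_0\ge a_1\ge\dots\ge a_r$.

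For $t<r$, take a box with sides at most $a_{t-1}$ and delete every $(\lfloor a_t\rfloor+1)$-th hyperplane in each direction. This deletes at most $d\,a_{t-1}^d/a_t=d\rho$ vertices and leaves boxes with sides at most $a_t$. At step $r$, each box has at most $a_{r-1}^d=\rho$ vertices and is deleted whole. Hence $\sigma_r\le d\rho$, and Proposition 2 gives the upper bound.

For the lower bound, let $u_0=0$ and $u_t=u_{t-1}+\xi_t$. The $\xi_t$ are independent and uniform on $\{0,\dots,\lceil a_{t-1}/r\rceil-1\}^d$. Let $P_t$ increase the coordinates in a fixed order. The total displacement in each coordinate is less than $\ell$, so the trail stays in the lattice. Also

$$|T_t|\le1+d\sum_{i>t}a_{i-1}/r\le(d+1)a_t.$$

Given all steps except $\xi_t$, the tail $T_t$ is a fixed set translated by $\xi_t$. It contains a given vertex with probability at most

$$\frac{(d+1)a_t}{(a_{t-1}/r)^d}=\frac{(d+1)r^d}{\rho}.$$

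Average over the later steps and apply Proposition 4. ∎

For images, one, two and three rounds have worst-case overheads of order $m$, $m^{2/3}$ and $m^{4/7}$. No fixed number of rounds brings the exponent down to $1/2$.

## 8 A5: Practical Algorithms

The policy of Proposition 2 depends on $\theta_0$ through the ratios $\mu(z,A)/\nu(z)$. Following [1], we replace $\theta_0$ by a pilot estimate. This takes no extra round, because the ratios in generation 1 depend only on $X$ and the simulated policy.

Fix a sequential policy $\wp$, and write $\wp'_\theta$ for the $r$-round policy built from it at $\theta$. In the first stage, label $\lceil\sqrt n\rceil$ examples completely and carry out the first round on all the others. Compute the maximum likelihood estimate $\tilde\theta$ from the complete examples. Then carry out rounds $2,\dots,r$ of $\wp'_{\tilde\theta}$.

**Proposition 10.** *If the model is identifiable, the cost and information of $\wp'_{\tilde\theta}$ under $\theta_0$ converge in probability to those of $\wp'_{\theta_0}$. The pilot adds $o(1)$ labels per example.*

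*Proof.* The pilot estimate is consistent, since the model is identifiable, positive and continuous on a compact parameter set. Each $\mu(z,A)$ and $\nu(z)$ is a fixed nonnegative linear combination of the numbers $p_\theta(x,y)>0$. So $\nu(z)$ vanishes for all $\theta$ or for none, and the ratios are continuous in $\theta$. Cost and information under $\theta_0$ are polynomials in these ratios. The pilot uses $m\lceil\sqrt n\rceil=o(n)$ labels. ∎

Conversely, sharing information between examples does not evade the lower bound.

**Proposition 11.** *In the model of Proposition 4, consider any procedure on $n$ independent examples that includes each example in at most $r$ batches. Each batch may depend on all earlier answers. If the expected total number of labels is at most $C$ for every $\theta$, then every estimator satisfies*

$$\sup_{|\theta|\le1/2}\mathbb E_\theta(\hat\theta-\theta)^2\ge\Big(\tfrac43(4\varepsilon+\delta)\,C+4\pi^2\Big)^{-1}.$$

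*Proof.* Reveal the requested labels one at a time. The total score is a sum of martingale increments, each belonging to one example. The total information $I(\theta)$ is therefore the sum of the quantities (3) over the examples.

Fix $\theta$ and one example, and regard all other examples as part of the seed. The procedure acts on this example as an $r$-round policy. Summing (7) over the examples gives $I(\theta)\le\frac43(4\varepsilon+\delta)C$.

The van Trees inequality [18] states that, for a smooth prior density $g$ vanishing at the endpoints, the Bayes quadratic risk is at least $\big(\int Ig+\int g'^2/g\big)^{-1}$. Take $g(\theta)=2\cos^2(\pi\theta)$, for which $\int g'^2/g=4\pi^2$. ∎

On sequences, this gives a model in which every two-stage method, with any estimator, has worst-case risk $\Omega(\sqrt m/C)$ once $C\ge\sqrt m$. In the same model, a three-round policy has asymptotic variance $O(1/C)$.
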